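\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}

\begin{center}
{\huge\bf A two-sided maximal inequality for dependent random variables with a prescribed law\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
For pairwise independent random variables with an arbitrary common law, the largest possible tail of the maximum of the partial sums is determined, up to constant factors in the level and in the probability. The same is done under a variance inequality for monotone functions. Thus the multilevel truncation of Rio and Lita da Silva, with suitably chosen levels, is optimal for every law. For integrable laws and norming constants with $b_n/n^{\delta}$ nondecreasing and $b_n/n^{1-\delta}$ nonincreasing for some $\delta>0$, we deduce necessary and sufficient conditions for the strong law of large numbers to hold throughout either class.
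\end{abstract}

\section{Introduction}

In the absence of mutual independence, the classical substitute for Kolmogorov's inequality is that of Rademacher \cite{Rademacher22} and Menshov \cite{Menshov23}: if $X_1,\dots,X_n$ are centred and uncorrelated and $S_l=X_1+\dots+X_l$, then
\[
\E\max_{1\leqslant l\leqslant n}S_l^2\leqslant C\log^2(2n)\sum_{i=1}^n\V(X_i).
\]
The logarithm is needed for orthonormal systems \cite{Menshov23,Tandori57} and, as Narayanan \cite{Narayanan18} showed, for pairwise independent random signs. Kolmogorov's variance criterion for the strong law of large numbers (SLLN) also fails under pairwise independence \cite{Csorgo83}.

Nevertheless, Rio \cite{Rio95} proved the Marcinkiewicz--Zygmund SLLN for pairwise independent copies of $X\in\mathscr{L}_p$, $1<p<2$, with no logarithmic loss. His idea was to truncate blocks of different lengths at different levels. Th\`anh \cite{Thanh20} extended the result to regularly varying norming constants of index $1/p$, $1\leqslant p<2$. Lita da Silva \cite{Lita22} turned the method into a general maximal inequality. From it he obtained the SLLN with norming $n^{1/p}$, $1\leqslant p<2$, for all sequences that are stochastically dominated by $X\in\mathscr{L}_p$ and satisfy, for some $\kappa\geqslant1$,
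\begin{equation}\label{V}
\V\Bigg(\sum_{i=k}^{l}\varphi(X_i)\Bigg)\leqslant\kappa\sum_{i=k}^{l}\E\,\varphi(X_i)^2
\end{equation}
for all $k\leqslant l$ and all nondecreasing $\varphi$ with $\varphi(X_i)\in\mathscr{L}_2$. This is an equivalent form of condition (3.11) of \cite{Lita22}. It holds with $\kappa=1$ for pairwise negatively quadrant dependent (pairwise NQD) sequences \cite{Lehmann66}. Recent sufficient conditions for such sequences with general norming constants are given in \cite{Wu26}. None of these strong laws reaches norming constants of index $1/2$, and the examples that attain the logarithm do not allow the marginal law to be chosen freely.

In this paper we show that the method of \cite{Rio95,Lita22}, with truncation levels given by Klass's $K$-function \cite{Klass76}, cannot be improved for any marginal law. The main work is to construct, for each law, each $n$ and each level, random variables that attain the resulting tail bound up to constants (Theorem~\ref{thr:1}). The simplest consequence is the following. If $X$ is integrable and centred, and $T_j$ is a sum of $j$ mutually independent copies of $X$, then
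\begin{equation}\label{mean}
\sup\,\E\max_{1\leqslant l\leqslant n}|S_l|\;\asymp\;\sqrt n\,\sum_{j=1}^n\frac{\E|T_j|}{j^{3/2}},
\end{equation}
where the supremum is over pairwise independent copies of $X$ and the constants are absolute. A series of similar shape, built from conditional expectations, occurs in the upper bound of Peligrad and Utev \cite{Peligrad05} for stationary sequences.

For norming constants satisfying the growth condition \eqref{reg}, we then decide for every integrable centred law whether the SLLN holds for all sequences satisfying \eqref{V}, and whether it holds for all pairwise independent sequences (Theorem~\ref{thr:2}). This shows exactly what becomes of Corollary~3 of \cite{Lita22} at $p=2$. For example, if $X$ is centred and nondegenerate, then $S_n=o(\sqrt n\log^\beta n)$ a.s.\ for all sequences of pairwise independent copies of $X$ if and only if
\[
\beta>3/2\qquad\text{and}\qquad\E X^2\log^{3-2\beta}(e+|X|)<\infty .
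\]

Our constructions use two known ideas. One is to bias the signs near a random location and to cancel the resulting correlations by a mixture, as in \cite{Narayanan18}. The other is Krivine's way \cite{Krivine79} of producing signs with given correlations from a Gaussian vector. The additional difficulty here is to make all magnitudes of $X$ contribute at the same location, each on its own range of scales.

By \emph{copies} of $X$ we mean random variables each having the law of $X$. We write $X'$ for an independent copy of $X$, $\med X$ for a median, $\overline{U}=U-\E U$, and $I_A$ for the indicator of $A$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $g_t(x)=(x\wedge t)\vee(-t)$. Random variables $X_i$ are \emph{stochastically dominated} by $W$, with constant $\kappa$, if $\Pp\{|X_i|>x\}\leqslant\kappa\Pp\{|W|>x\}$ for all $i$ and all $x>0$. The letters $c,C$ denote positive constants that may vary from line to line. In Section~\ref{sec:2} they are absolute, while $C(\kappa)$ depends only on $\kappa$. Finally, $a\asymp b$ means $cb\leqslant a\leqslant Cb$.

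\section{Two-sided maximal inequality}\label{sec:2}

Let $Y\geqslant0$ be integrable and not a.s.\ zero. The function $x\mapsto\E[(Y/x)^2\wedge(Y/x)]$ decreases strictly and continuously from $\infty$ to $0$. Hence, for each $s>0$, there is a unique $K=K_Y(s)>0$ with
\[
K^2=s\,\E[Y(Y\wedge K)].
\]
This is the $K$-function of \cite{Klass76}. If $Y=0$ a.s., we put $K_Y=0$. Define
\[
\Lambda_Y(s):=\sum_{j=0}^\infty2^jK_Y(4^{-j}s),\qquad
N_Y(y):=\sup\{s>0:\Lambda_Y(s)>sy\}\quad(y>0),
\]
with $\sup\emptyset=0$. All three functions increase with $Y$. We need the following elementary facts.

\begin{itemize}
\item[(K1)] $K_Y(s)/\sqrt s$ is nondecreasing, while $K_Y(s)/s$ is nonincreasing, is at most $\E Y$, and tends to $0$ as $s\to\infty$. This follows from the defining equation, since $K_Y(s)$ increases to $\infty$. Consequently $\Lambda_Y(s)/\sqrt s$ is nondecreasing, while $\Lambda_Y(s)/s$ is nonincreasing, is at most $2\E Y$, and tends to $0$.

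\item[(K2)] For $K=K_Y(s)$, the defining equation gives $s\E(Y\wedge K)^2\leqslant K^2$, $s\E(Y-K)^+\leqslant K$ and $s\Pp\{Y>K\}\leqslant1$.

\item[(K3)] If a random variable $f$ with values in $[0,1]$ satisfies $s\E f^2\leqslant1$, then $s\E(Yf)\leqslant2K_Y(s)$, by (K2) and the Cauchy--Schwarz inequality. In particular, $\E Y\leqslant2K_Y(1)$. The choice $f=1\wedge(Y/K_Y(s))$ is admissible and gives $s\E(Yf)=K_Y(s)$.

\item[(K4)] If $W\leqslant Y+U+V$, all four variables being nonnegative and integrable, then (K3) gives $K_W(s)\leqslant2K_Y(s)+\sqrt{s\E U^2}+s\E V$.
\end{itemize}

Given any random variable $W\geqslant0$, an integer $n\geqslant2$ and $t>0$, set
\[
h(x):=(x\wedge t)I_{\{x>t/n\}}\quad(x\in\mathbb{R}),\qquad Y:=h(W),
\]
and
\begin{align*}
\Phi_W(n,t)&:=1\wedge\left[\frac{n\E Y^2}{t^2}+\frac{N_Y(t/n)}{n}\right],\\
\Psi_W(n,t)&:=1\wedge\left[n\Pp\{W>t\}+\frac{K_Y(n)^2}{t^2}+\frac{N_Y(t/n)}{n}\right].
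\end{align*}
Since $K_Y(n)^2\leqslant n\E Y^2$ and $t^2\Pp\{W>t\}\leqslant\E Y^2$, we have $\Psi_W\leqslant2\Phi_W$. Our main result is the following.

\begin{theorem}\label{thr:1}
Let $n\geqslant2$ and $t>0$.

\smallskip\noindent\textnormal{(i)} If $X_1,\dots,X_n$ satisfy \eqref{V} and are stochastically dominated by $W\geqslant0$ with constant $\kappa$, then
\[
\Pp\Bigg\{\max_{1\leqslant l\leqslant n}\Bigg|\sum_{i=1}^l\big(X_i-\E g_t(X_i)\big)\Bigg|>C(\kappa)t\Bigg\}\leqslant C(\kappa)\,\Phi_W(n,t).
\]
If they are also pairwise NQD, then $\Phi_W$ can be replaced by $\Psi_W$.

\smallskip\noindent\textnormal{(ii)} Let $X$ be any random variable and $W=|X-X'|$. There are copies $X_1,\dots,X_n$ of $X$ satisfying \eqref{V} with $\kappa=2$ such that, for all real numbers $c_1,\dots,c_n$,
\[
\Pp\Big\{\max_{1\leqslant l\leqslant n}|S_l-c_l|>ct\Big\}\geqslant c\,\Phi_W(n,t).
\]
There are also pairwise independent copies of $X$ for which this holds with $\Psi_W$ in place of $\Phi_W$.
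\end{theorem}

The two parts match, because $X-\med X$ is stochastically dominated by $|X-X'|$ with constant $2$, by the weak symmetrization inequality.

\begin{proof}
We drop the subscript $Y$ from $K_Y,\Lambda_Y,N_Y$. We may assume that $Y$ is not a.s.\ zero, since otherwise $W\leqslant t/n$ a.s.\ and both parts are trivial.

\step{Step 1: multilevel truncation.} In this step $Y\geqslant0$ may be any nonzero integrable variable. Let $Y_1,\dots,Y_n\geqslant0$ satisfy \eqref{V} and be stochastically dominated by $Y$ with constant $\kappa$. We claim that for each $s>0$ there is a random variable $R\geqslant0$ with
\begin{equation}\label{chain}
\max_{l\leqslant n}\Bigg|\sum_{i=1}^l\overline{Y_i\wedge K(s)}\Bigg|\leqslant R+4\kappa\,\frac ns\,\Lambda(s),\qquad
\E R^2\leqslant4\kappa^2\,\frac ns\,\Lambda(s)^2 .
\end{equation}
Choose $m$ with $n<2^m\leqslant2n$. Put $s_k=4^{k-m}s$, $x_k=K(s_k)$, $l_k=2^k\lfloor l/2^k\rfloor$ and $\Delta_{k,i}=Y_i\wedge x_k-Y_i\wedge x_{k-1}$. Rio's decomposition, which is (2.3) in \cite{Lita22}, reads
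\[
\sum_{i=1}^l\overline{Y_i\wedge x_m}=\sum_{k=1}^m\Bigg[\sum_{l_k<i\leqslant l_{k-1}}\overline{Y_i\wedge x_{k-1}}+\sum_{l_k<i\leqslant l}\overline{\Delta_{k,i}}\Bigg].
\]
Call the sets $(j2^k,(j+1)2^k]\cap\{1,\dots,n\}$ blocks of order $k$. The first inner sum is empty or runs over a block of order $k-1$. The second runs over part of a block $I$ of order $k$. Since $\Delta_{k,i}\geqslant0$, its absolute value is at most $|\sum_{i\in I}\overline{\Delta_{k,i}}|+\sum_{i\in I}\E\Delta_{k,i}$. Let
\[
R=\sum_{k=1}^m\Bigg[\max_{I\text{ of order }k-1}\Big|\sum_{i\in I}\overline{Y_i\wedge x_{k-1}}\Big|+\max_{I\text{ of order }k}\Big|\sum_{i\in I}\overline{\Delta_{k,i}}\Big|\Bigg].
\]
Bound each squared maximum by a sum of squares. By \eqref{V} and (K2), each of the two maxima has second moment at most $\kappa^2nx_k^2/s_k$. Since $\sum_{k=0}^m2^{m-k}x_k\leqslant\Lambda(s)$, Minkowski's inequality gives the bound on $\E R^2$. By (K2) again, the expectations add up to at most $\kappa\sum_{k=1}^m2^kx_{k-1}/s_{k-1}\leqslant\kappa2^{m+1}\Lambda(s)/s$. This proves \eqref{chain}.

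\step{Step 2: proof of \textnormal{(i)}.} Outside an event of probability at most $\kappa n\Pp\{W>t\}$, we have $X_i=g_t(X_i)$ for all $i$. Also $|g_t(x)-h(x)+h(-x)|\leqslant t/n$. It is therefore enough to bound the centred partial sums of $Y_i=h(X_i)$ and of $Y_i=h(-X_i)$. As $h$ is nondecreasing, Step~1 applies to both sequences with $Y=h(W)$.

We may suppose that $N(t/n)<n$. Take $N(t/n)<s\leqslant n$, so that $K(s)\leqslant\Lambda(s)\leqslant st/n$. The left side of the first inequality in \eqref{chain} then exceeds $(4\kappa+1)t$ with probability at most $4\kappa^2s/n$.

The remainders $V_i=(Y_i-K(s))^+$ are nonnegative, and $\sum_i\E V_i\leqslant\kappa nK(s)/s\leqslant\kappa t$. So it remains to estimate $\Pp\{\sum_iV_i>(\kappa+3)t\}$. By \eqref{V} and Chebyshev's inequality, this is at most $\kappa^2n\E Y^2/t^2$.

In the pairwise NQD case, write $V_i=V_i'+V_i''$ with $V_i''=(Y_i-K(n))^+$. Then $V_i'$ is a nondecreasing function of $Y_i$ and $0\leqslant V_i'\leqslant Y_i\wedge K(n)$, so
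\[
\Pp\Big\{\sum_iV_i'>(\kappa+1)t\Big\}\leqslant\kappa^2K(n)^2/t^2.
\]
Since $0\leqslant V_i''\leqslant t$, the event $\sum_iV_i''>2t$ implies $\sum_{i\ne j}V_i''V_j''>2t^2$. By negative quadrant dependence and (K2), the last sum has expectation at most $(\sum_i\E V_i'')^2\leqslant\kappa^2K(n)^2$. We apply Markov's inequality and let $s\downarrow N(t/n)$ to obtain (i).

\step{Step 3: preparation for \textnormal{(ii)}.} Let $Z=X-X'$ and let $\nu$ be its law. It suffices to construct copies $Z_1,\dots,Z_n$ of $Z$ that satisfy the lower bound with all $c_l=0$, and that are pairwise independent (for $\Psi_W$) or satisfy
\begin{equation}\label{cov}
\Cov(\varphi(Z_i),\varphi(Z_j))\leqslant n^{-1}\V(\varphi(Z)),\qquad i\ne j,\quad\varphi\in\mathscr{L}_2(\nu)
\end{equation}
(for $\Phi_W$). Indeed, given the $Z_i$, draw pairs $(X_i,X_i')$ independently from the conditional law of $(X,X')$ given $X-X'=Z_i$. Conditioning on the $Z_i$ shows that both $(X_i)$ and $(X_i')$ inherit pairwise independence, or the analogue of \eqref{cov}. The latter implies \eqref{V} with $\kappa=2$. Now choose one of the two sequences by an independent fair coin. These properties persist, and by the triangle inequality we lose only a factor $2$ in the level and in the probability, whatever the $c_l$.

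We shall use two tools. The first is the Paley--Zygmund inequality $\Pp\{F>\E F/2\}\geqslant(\E F)^2/(4\E F^2)$, valid when $\E F>0$. We combine it with the bound $\E F^2\leqslant(\E F)^2+t\E F$ for sums of independent variables with values in $[0,t]$. The second tool is Krivine's device.

\begin{itemize}
\item[$(*)$] If $B$ is a real symmetric matrix with operator norm $\|B\|\leqslant1/4$, there is a vector $\epsilon$ of random signs, with $\epsilon$ and $-\epsilon$ equal in law, such that $\E\epsilon_i\epsilon_j=B_{ij}$ for $i\ne j$. Its law depends continuously on $B$.
\end{itemize}
To prove $(*)$, replace the diagonal of $B$ by zeros to obtain $B^0$, with $\|B^0\|\leqslant1/2$. The operator norm is submultiplicative for entrywise products. Hence the matrix $(\sin(\pi B^0_{ij}/2))$ has norm at most $\sinh(\pi/4)<1$, and adding the identity gives a nonsingular correlation matrix $\Gamma$. The signs of a centred Gaussian vector with covariance $\Gamma$ have correlations $\frac2\pi\arcsin\Gamma_{ij}=B_{ij}$ for $i\neq j$.

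\step{Step 4: the term $N(t/n)/n$.} Put $N=n\wedge N(t/n)$. Suppose that $N>1$ and $n\Pp\{W>t\}\leqslant2^{-16}$. We construct pairwise independent copies of $Z$ with
\begin{equation}\label{lowN}
\Pp\Big\{\max_{l\leqslant n}|Z_1+\dots+Z_l|>t/960\Big\}\geqslant cN/n .
\end{equation}
Choose integers $J\geqslant0$ and $m\geqslant1$ with $4^J<N\leqslant4^{J+1}$ and $2^m\leqslant n<2^{m+1}$. Then $2J\leqslant m$. We construct the first $2^m$ variables, and take the others independent of these and of each other. For $0\leqslant r\leqslant J$, put
\[
K_r=K(4^r),\qquad n_r=2^{m-J+r}\geqslant2,\qquad\lambda=2^m/4^J\geqslant1 .
\]
By (K1), $2K_{r-1}\leqslant K_r\leqslant4K_{r-1}$. Since $\E Y\leqslant2K_0$,
\begin{equation}\label{scales}
\frac{4^Jt}{n}<\Lambda(4^J)\leqslant\sum_{r=0}^J2^{J-r}K_r+2^J\E Y\leqslant3\sum_{r=0}^J2^{J-r}K_r .
\end{equation}
For $y\geqslant0$, let $\ell(y)$ be the least $r\geqslant0$ with $y\wedge K_J\leqslant K_r$, and define
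\[
f_r(y)=\frac{y\wedge K_J}{K_r}\,I_{\{r\geqslant\ell(y)\}},\qquad0\leqslant r\leqslant J.
\]
Then $\sum_rf_r\leqslant2$, and $f_r(y)=1\wedge(y/K_r)$ for $r\geqslant\ell(y)$. If $\ell=\ell(y)\geqslant1$, then $f_\ell(y)\geqslant1/4$, so $\sum_{r<\ell}2^r\leqslant4\cdot2^\ell f_\ell(y)$. In all cases, therefore, $\sum_r2^r(1\wedge(y/K_r))\leqslant5\sum_r2^rf_r(y)$. By (K3) and \eqref{scales},
\begin{equation}\label{mu}
\mu:=\sum_{r=0}^Jn_r\E[Yf_r(Y)]\geqslant\frac15\sum_{r=0}^J\frac{n_rK_r}{4^r}\geqslant\frac t{30}.
\end{equation}

\smallskip\emph{The bias.} Let $\mathcal{I}_r$ be the partition of $(0,2^m]$ into left-open intervals of length $n_r$. To each such interval $I$ we attach two functions that vanish off $I$. The Haar function $\psi_I$ equals $1$ on the left half of $I$ and $-1$ on the right half, both halves being left-open. The function $\chi_I$ equals $1$ on the middle half of $I$ and $-1$ on the two outer quarters.

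The $\psi_I$ are orthogonal as vectors indexed by $\{1,\dots,2^m\}$. The $\chi_I$ are orthogonal for Lebesgue measure: if $I'\subsetneq I$, then on $I'$ the function $\chi_I$ is constant or equal to $\pm\psi_{I'}$, and $\chi_{I'}$ is orthogonal to both.

Let $\mathbf W=(W_1,\dots,W_{2^m})$ consist of independent copies of $W$, and put $Y_i=h(W_i)$. Let $\tau$ be uniform on $(0,2^m]$ and independent of $\mathbf W$. Define
\[
\xi_i=\frac12\sum_{r=0}^Jf_r(Y_i)\sum_{I\in\mathcal{I}_r}\psi_I(i)\chi_I(\tau)\in[-1,1],\qquad
A_{ij}=\E(\xi_i\xi_j\mid\mathbf W).
\]

\smallskip\emph{The norm of $A$.} Let $v_j=\E(Y\wedge K_J)^2I_{\{\ell(Y)=j\}}$. By (K2),
\begin{equation}\label{vj}
\sum_{j\leqslant r}v_j\leqslant\E(Y\wedge K_r)^2\leqslant K_r^2/4^r .
\end{equation}
Let $G$ be the event that, for every $0\leqslant j\leqslant J$ and every half $H$ of an interval of $\mathcal{I}_j$,
\begin{equation}\label{G}
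\sum_{i\in H}(Y_i\wedge K_J)^2I_{\{\ell(Y_i)=j\}}\leqslant n_jv_j+(14+J-j)K_j^2 .
\end{equation}
The left side has mean $n_jv_j/2$, and its summands are independent with values in $[0,K_j^2]$. Since $e^x\leqslant1+2x$ on $[0,1]$, the exponential Markov inequality shows that \eqref{G} fails with probability at most $e^{-14-(J-j)}$. There are $2^{J-j+1}$ halves for each $j$. Hence $\Pp(G^c)\leqslant8e^{-14}<2^{-16}$.

By orthogonality of the $\chi_I$, we have $A=DD^{\top}$, where $D_{i,I}=\frac12f_r(Y_i)\psi_I(i)\sqrt{n_r/2^m}$ for $I\in\mathcal{I}_r$. Let $a=(a_I)$ be a unit vector, and put
\[
d_r=n_r^{-1/2}\sum_{I\in\mathcal{I}_r}a_I\psi_I,\qquad u_j=\sum_{r=j}^J\frac{2^r}{K_r}\,d_r .
\]
The vectors $d_r$ are orthogonal and $\sum_r\|d_r\|^2=1$. Therefore
\[
(Da)_i=\frac{\sqrt\lambda}{2}\,(Y_i\wedge K_J)\,u_{\ell(Y_i)}(i),\qquad
\|u_j\|^2=\sum_{r=j}^J\frac{4^r}{K_r^2}\|d_r\|^2\leqslant\frac{4^j}{K_j^2}.
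\]
The vector $u_j$ is constant on each half of an interval of $\mathcal{I}_j$, and such a half contains $n_j/2$ integers. Also $4^j/n_j\leqslant2^{j-J}$. On $G$, we thus get from \eqref{G} and \eqref{vj}
\begin{align*}
\frac4\lambda\|Da\|^2&\leqslant\sum_{j=0}^J\left[2v_j+\frac{2(14+J-j)K_j^2}{n_j}\right]\|u_j\|^2\\
&\leqslant2\sum_{r=0}^J\|d_r\|^2\frac{4^r}{K_r^2}\sum_{j\leqslant r}v_j+2\sum_{j=0}^J(14+J-j)2^{j-J}\leqslant62 .
\end{align*}
Consequently $\|A\|\leqslant16\lambda$ on $G$.

\smallskip\emph{The signs.} Given $(\mathbf W,\tau)$, let $\delta_i$ be independent Bernoulli variables with means $|\xi_i|$. Put $\eta_i=\sgn\xi_i$ if $\delta_i=1$, and let the remaining $\eta_i$ be independent fair signs. Then $\E(\eta_i\eta_j\mid\mathbf W)=A_{ij}$ for $i\ne j$.

Set $p=1/(128\lambda)$, and define a sign vector $\epsilon$ conditionally on $\mathbf W$ as follows. On $G^c$, take independent fair signs. On $G$, toss an independent coin. With probability $p$, let $\epsilon$ be $\eta$ multiplied by a single independent fair sign. With probability $1-p$, draw $\epsilon$ from $(*)$ with $B=-pA/(1-p)$, whose norm is at most $1/4$.

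Conditionally on $\mathbf W$, the vector $\epsilon$ is symmetric and has uncorrelated coordinates. So any two, and even any three, of its coordinates are independent fair signs. Hence the variables $Z_i=\epsilon_iW_i$ are copies of $Z$, and any three of them are independent.

\smallskip\emph{The large partial sum.} Let $k$ be the integer nearest to $\tau$, and let $F=\sum_{i\leqslant k}\delta_iY_i\sgn\xi_i$. Then
\[
\E F=\frac12\sum_{r=0}^J\E[Yf_r(Y)]\;\E\Bigg[\sum_{I\in\mathcal{I}_r}\chi_I(\tau)\sum_{i\leqslant k}\psi_I(i)\Bigg].
\]
For $\tau\in I$, the sum $\sum_{i\leqslant k}\psi_I(i)$ is the distance from $k$ to the nearer endpoint of $I$. If $n_r\geqslant4$, this distance has average $3n_r/8$ on the middle half of $I$ and $n_r/8$ on the outer quarters. The last expectation then equals $n_r/8$. If $n_r=2$, it equals $1/2$. Thus $\E F\geqslant\mu/16$.

On the other hand, $|F|\leqslant\sum_i\delta_iY_i$. Given $\tau$, this is a sum of independent variables with values in $[0,t]$, and its mean is at most $\mu/2$. By \eqref{mu}, $\E F^2\leqslant\mu^2/4+t\mu/2\leqslant16\mu^2$. The Paley--Zygmund inequality gives $\Pp\{F>t/960\}\geqslant2^{-14}$.

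The event $\{F>t/960\}\cap G\cap\{\max_iW_i\leqslant t\}$ therefore has probability at least $2^{-15}$. On this event, $\delta_i=1$ implies $Y_i>0$ and hence $Y_i=W_i$. So
\[
\sum_{i\leqslant k}\eta_iW_i=F+\sum_{i\leqslant k}(1-\delta_i)\eta_iW_i ,
\]
and the last sum is symmetric given $\mathbf W$, $\tau$ and the $\delta_i$. The probability in \eqref{lowN} is thus at least $2^{-16}p$. Since $p\geqslant N/(512n)$, this proves \eqref{lowN}.

\step{Step 5: the term $K(n)^2/t^2$.} Write $K=K(n)$ and $\theta=t/K$. We construct pairwise independent copies of $Z$ with
\begin{equation}\label{lowK}
\Pp\{Z_1+\dots+Z_n>t/4\}\geqslant c\,\big(1\wedge(K^2/t^2)\big).
\end{equation}
Let $f(z)=1\wedge(h(z)/K)$ and $\phi=f-\E f(Z)$. Note that $f$ vanishes on $(-\infty,t/n]$. By (K3) and the symmetry of $Z$,
\[
n\E f(Z)^2\leqslant\frac12,\qquad n\E[h(Z)f(Z)]=\frac K2,\qquad
\E f(Z)\leqslant\frac nt\,\E[h(Z)f(Z)]=\frac1{2\theta}.
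\]
Put $\rho=1/(32(1+\theta)^2)$. Let $\Theta$ equal $\theta$ with probability $\rho$, equal $-1$ with probability $\theta\rho$, and equal $0$ otherwise. Then $\E\Theta=0$, $\alpha:=\E\Theta^2\leqslant1/32$, and $1+\Theta\phi\geqslant0$. Consider first a vector whose $n$ coordinates are, given $\Theta$, independent with law $(1+\Theta\phi)\nu$. Each pair of its coordinates has density $1+\alpha\phi(x)\phi(y)$ with respect to $\nu\otimes\nu$.

Next we build a vector whose pairs have density $1-\alpha\phi(x)\phi(y)$. Take $2n$ independent copies $\zeta_i,\zeta_i'$ of $Z$, and put
\[
a_i=f(\zeta_i)-f(\zeta_i')\in[-1,1],\qquad Q=\sum_{i=1}^na_i^2,\qquad q=\E e^{-a_1^2}\geqslant e^{-1/n},
\]
the last bound following from Jensen's inequality. The matrix
\[
B_{ij}=-\alpha q^{2-n}e^{-Q}\,\big(a_ie^{a_i^2}\big)\big(a_je^{a_j^2}\big)
\]
has rank at most one and norm at most $\alpha e^3Qe^{-Q}\leqslant\alpha e^2<1/4$. Given the $\zeta_i,\zeta_i'$, draw $\epsilon$ from $(*)$. Let $U_i=\zeta_i$ if $\epsilon_i=1$, and $U_i=\zeta_i'$ otherwise. For bounded measurable $\varphi$,
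\[
\varphi(U_i)=\frac{\varphi(\zeta_i)+\varphi(\zeta_i')}2+\epsilon_i\,\frac{\varphi(\zeta_i)-\varphi(\zeta_i')}2,\qquad
\E\left[a_i\,\frac{\varphi(\zeta_i)-\varphi(\zeta_i')}2\right]=\int\varphi\phi\,\mathrm{d}\nu .
\]
For $i\ne j$ we have $B_{ij}=-\alpha a_ia_j\prod_{l\ne i,j}(e^{-a_l^2}/q)$, and the factors in the product are independent with mean $1$. Therefore
\[
\E\,\varphi_1(U_i)\varphi_2(U_j)=\int\varphi_1\,\mathrm{d}\nu\int\varphi_2\,\mathrm{d}\nu-\alpha\int\varphi_1\phi\,\mathrm{d}\nu\int\varphi_2\phi\,\mathrm{d}\nu ,
\]
as required. Choosing one of the two vectors by a fair coin gives pairwise independent copies $Z_i$ of $Z$.

With probability $\rho/2$, the first vector is chosen and $\Theta=\theta$. The $Z_i$ are then independent with law $\theta f\nu+(1-\theta\E f(Z))\nu$. Call an index \emph{planted} if its value is drawn from the first component of this mixture. The planted values add up to at least $F=\sum_{i\text{ planted}}h(Z_i)$. Since $F$ has conditional mean $n\theta\E[h(Z)f(Z)]=t/2$, it exceeds $t/4$ with conditional probability at least $1/12$. Given the planted indices and values, the sum of the other values is symmetric. The probability in \eqref{lowK} is thus at least $\rho/48$, which proves \eqref{lowK}.

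\step{Step 6: the term $n\E Y^2/t^2$.} Write $v=n\E Y^2/t^2$ and $a=(1\wedge v^{-1})/8$. The measure
\[
\omega(\mathrm{d}z)=a\,n\,t^{-2}h(|z|)^2\,\nu(\mathrm{d}z)
\]
has total mass $(1\wedge v)/8$. Let $\Theta$ have law $\omega$ off the origin, with the remaining mass at $0$. Put $\pi(z)=t/(nh(|z|))\leqslant1$ if $|z|>t/n$, and $\pi(z)=0$ otherwise. Then $\pi\omega\leqslant\nu/8$ and $\pi^2\omega\leqslant\nu/(8n)$. Let $\nu'$ be the probability measure proportional to $\nu-\pi\omega$. It is symmetric, and $\nu'\leqslant8\nu/7$.

Given $\Theta$, let the $Z_i$ be independent, each equal to $\Theta$ (planted) with probability $\pi(\Theta)$ and drawn from $\nu'$ otherwise. Then $Z_i$ has law $\nu$. For $i\ne j$ and $\varphi\in\mathscr{L}_2(\nu)$, writing $b=\int\varphi\,\mathrm{d}\nu'$,
\[
\Cov(\varphi(Z_i),\varphi(Z_j))=\V\big(\pi(\Theta)(\varphi(\Theta)-b)\big)\leqslant\frac1{8n}\int(\varphi-b)^2\,\mathrm{d}\nu\leqslant\frac1n\int\varphi^2\,\mathrm{d}\nu .
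\]
Centring $\varphi$ gives \eqref{cov}. Given $\Theta=z\ne0$, the number of planted indices multiplied by $h(|z|)$ has mean $t$. It therefore exceeds $t/2$ with probability at least $1/8$. The other values have a symmetric sum, so
\begin{equation}\label{lowV}
\Pp\{|Z_1+\dots+Z_n|>t/2\}\geqslant(1\wedge v)/128 .
\end{equation}

\step{Step 7: proof of \textnormal{(ii)}.} For mutually independent copies of $Z$,
\[
\Pp\Big\{\max_{l\leqslant n}|Z_1+\dots+Z_l|>t/2\Big\}\geqslant\Pp\Big\{\max_{i\leqslant n}|Z_i|>t\Big\}\geqslant\tfrac12\big(1\wedge n\Pp\{W>t\}\big).
\]
This accounts for the first term of $\Psi_W$, and it settles the case $n\Pp\{W>t\}>2^{-16}$. If $0<N(t/n)\leqslant1$, then $t/n<2\E Y\leqslant4K(n)/\sqrt n$ by (K1) and (K3). In that case $N(t/n)/n\leqslant16K(n)^2/t^2$, so Step~5 covers this term as well. Choosing the best of the independent example, \eqref{lowN} and \eqref{lowK} gives the bound with $\Psi_W$. Allowing also \eqref{lowV} gives the bound with $\Phi_W$.
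\end{proof}

To apply Theorem~\ref{thr:1} to integrable $W$, we need to remove the truncation. We have $W\leqslant Y+t/n+(W-t)^+$, so (K4) gives
\begin{equation}\label{untruncK}
K_W(n)\leqslant2K_Y(n)+t/\sqrt n+n\E(W-t)^+ .
\end{equation}
If $n\E(W-t)^+\leqslant t$, then (K4) also gives $K_W(s)\leqslant2K_Y(s)+2st/n$ for all $s>0$. Hence $\Lambda_W(s)\leqslant2\Lambda_Y(s)+4st/n$, and so
\begin{equation}\label{untruncN}
N_W(6t/n)\leqslant N_Y(t/n)\qquad\text{whenever }n\E(W-t)^+\leqslant t .
\end{equation}

\begin{corollary}\label{cor:1}
For every integrable centred $X$ and every $n\geqslant1$, the estimate \eqref{mean} holds with absolute constants. The upper bound holds, with a constant $C(\kappa)$, for all copies of $X$ satisfying \eqref{V}.
\end{corollary}

\begin{proof}
We may assume that $n\geqslant2$ and that $X$ is nondegenerate. Let $W=|X-X'|$. We first recall why $\E|T_j|\asymp K_W(j)$, a fact due to Klass \cite{Klass80}. By symmetrization, $\E|T_j|\asymp\E|\sum_{i\leqslant j}\epsilon_iW_i|$, with independent fair signs $\epsilon_i$ and independent copies $W_i$ of $W$. By (K2), the last expectation is at most $2K_W(j)$. With $f_i=1\wedge(W_i/K_W(j))$, the inequalities of Khintchine, Cauchy--Schwarz and Jensen, together with (K3), bound it from below by
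\[
c\,\E\Big(\sum_{i\leqslant j}W_i^2\Big)^{1/2}\geqslant c\sum_{i\leqslant j}\E\frac{W_if_i}{(1+\sum_{k\ne i}f_k^2)^{1/2}}\geqslant\frac{c}{\sqrt2}\,K_W(j).
\]

Next, $\Lambda_W(n)/\sqrt n$ is the sum of $K_W(x)/\sqrt x$ over $x=n,n/4,n/16,\dots$. By (K1), a term with $x\geqslant1$ is comparable to $\sum_{x/4<j\leqslant x}j^{-3/2}K_W(j)$. The terms with $x<1$ add up to at most $2\E W\leqslant4K_W(1)$. So the right side of \eqref{mean} is comparable to $\Lambda_W(n)$.

For the upper bound, apply \eqref{chain} with $s=n$ and $Y=W$ to the positive and negative parts of $X_i-\med X$. By (K2), the parts above $K_W(n)$ contribute at most $C(\kappa)K_W(n)$ in mean.

For the lower bound, let $t=\Lambda_W(n)/7$. If $t\leqslant K_W(n)$, mutually independent copies suffice. Otherwise $n\E(W-t)^+\leqslant t$ by (K2). Since $\Lambda_W(n)>6t$, \eqref{untruncN} gives $N_Y(t/n)\geqslant n$. Thus $\Psi_W(n,t)=1$, and Theorem~\ref{thr:1}(ii) completes the proof.
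\end{proof}

\section{Exact SLLN for dependent random variables}

Throughout this section, $X$ is integrable, centred and nondegenerate, and $K,\Lambda,N$ stand for $K_{|X|},\Lambda_{|X|},N_{|X|}$. The norming constants $b_n>0$ are such that, for some $\delta>0$ and all large $n$,
\begin{equation}\label{reg}
b_n/n^{\delta}\ \text{is nondecreasing and}\ b_n/n^{1-\delta}\ \text{is nonincreasing.}
\end{equation}
The constants $c,C$ may now depend on $X$ and $\{b_n\}$. We consider the conditions

\medskip
\noindent(a) $\displaystyle\sum_{n=1}^\infty\frac{N(b_n/n)}{n^2}<\infty$,

\medskip
\noindent(b) $\displaystyle\sum_{n=1}^\infty\frac{\E(X^2\wedge b_n^2)}{b_n^2}<\infty$,

\medskip
\noindent(b$'$) $\displaystyle\sum_{n=1}^\infty\left[\Pp\{|X|>b_n\}+\frac{K(n)^2}{nb_n^2}\right]<\infty$.

\begin{theorem}\label{thr:2}
Let $X$ be integrable, centred and nondegenerate, and let $\{b_n\}$ satisfy \eqref{reg}.

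\smallskip\noindent\textnormal{(i)} If \textnormal{(a)} and \textnormal{(b)} hold, then every sequence $\{X_n,\,n\geqslant1\}$ that satisfies \eqref{V} and is stochastically dominated by $X$ obeys
\begin{equation}\label{slln}
(S_n-\E S_n)/b_n\overset{\textnormal{a.s.}}{\longrightarrow}0 .
\end{equation}
If \textnormal{(a)} or \textnormal{(b)} fails, there is a sequence of copies of $X$ satisfying \eqref{V} with $\kappa=2$ such that, for every real sequence $\{c_n\}$,
\begin{equation}\label{fail}
\limsup_{n\to\infty}|S_n-c_n|/b_n=\infty\quad\text{a.s.}
\end{equation}

\noindent\textnormal{(ii)} If \textnormal{(a)} and \textnormal{(b$'$)} hold, then every pairwise NQD sequence stochastically dominated by $X$ obeys \eqref{slln}. If \textnormal{(a)} or \textnormal{(b$'$)} fails, there is a sequence of pairwise independent copies of $X$ satisfying \eqref{fail} for every $\{c_n\}$.
\end{theorem}

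\begin{proof}
By \eqref{reg} and (K1), each of the three series converges if and only if its Cauchy condensation along $n=2^m$ does. For large $m$ we have $2^\delta\leqslant b_{2^{m+1}}/b_{2^m}\leqslant2^{1-\delta}$. Hence a constant factor in the argument of $N$ or of the tail probability can be absorbed by a bounded shift of $m$. So the three conditions are unchanged when $\{b_n\}$ is multiplied by a positive constant.

Let $W\geqslant0$ be integrable, let $M>0$, and put $t_m=Mb_{2^m}$. For large $m$,
\begin{equation}\label{em}
e_m:=\frac{2^m\E(W-t_m)^+}{t_m}\leqslant\sum_{j\geqslant m}\frac{2^mt_{j+1}}{t_m}\,\Pp\{W>t_j\}\leqslant2\sum_{j\geqslant m}2^{-\delta(j-m)}\,2^j\Pp\{W>t_j\}.
\end{equation}
Thus $\sum_me_m<\infty$ whenever $\sum_m2^m\Pp\{W>t_m\}<\infty$.

To prove \eqref{slln}, take $W=|X|$ and any $M>0$. Since $h(W)\leqslant W\wedge t$, conditions (a) and (b) give $\sum_m\Phi_W(2^m,t_m)<\infty$, while (a) and (b$'$) give $\sum_m\Psi_W(2^m,t_m)<\infty$. In both cases $e_m\to0$, so the truncated means in Theorem~\ref{thr:1}(i) may be replaced by the means. By the Borel--Cantelli lemma, almost surely
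\[
\max_{l\leqslant2^m}|S_l-\E S_l|\leqslant C(\kappa)Mb_{2^m}\qquad\text{for all large }m .
\]
As $M$ is arbitrary, \eqref{slln} follows.

For the converse statements, take $W=|X-X'|$. Since $|X|\leqslant\E(W\mid X)$, (K3) gives $K\leqslant2K_W$, and hence $N(2y)\leqslant N_W(y)$. Suppose that $\sum_m\Psi_W(2^m,t_m)<\infty$ for some $M$. Then $\sum_me_m<\infty$. For $n=2^m$, $t=t_m$ and $m$ large, \eqref{untruncN} and \eqref{untruncK} give
\[
N(12t/n)\leqslant N_Y(t/n),\qquad\frac{K(n)}t\leqslant\frac{4K_Y(n)}t+\frac2{\sqrt n}+2e_m .
\]
Also $\Pp\{|X|>2t\}\leqslant2\Pp\{W>t\}$ for large $t$. So (a) and (b$'$) hold.

If $\sum_m\Phi_W(2^m,t_m)<\infty$ for some $M$, then (a) holds because $\Psi_W\leqslant2\Phi_W$. Condition (b) holds too. Indeed, $X$ is nondegenerate, so for $t\geqslant1$,
\[
\E(X^2\wedge t^2)\leqslant4\E(W^2\wedge t^2)+2(\med X)^2\leqslant C\,\E(W^2\wedge t^2)\leqslant C(\E Y^2+t^2/n^2).
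\]

Therefore, if (a) or (b$'$) fails, then $\sum_m\Psi_W(2^m,Mb_{2^m})=\infty$ for every $M$. We can then choose $M_m\to\infty$, constant on long stretches, with $\sum_m\Psi_W(2^m,M_mb_{2^m})=\infty$. For $m\geqslant1$, let $(X_i)_{2^m\leqslant i<2^{m+1}}$ be the pairwise independent vector of Theorem~\ref{thr:1}(ii) with $t=M_mb_{2^m}$. Take these vectors, and a further copy $X_1$ of $X$, mutually independent. The whole sequence is pairwise independent. Fix $\{c_n\}$. By the second Borel--Cantelli lemma, almost surely
\[
\max_{2^m\leqslant n<2^{m+1}}\big|(S_n-c_n)-(S_{2^m-1}-c_{2^m-1})\big|>cM_mb_{2^m}
\]
for infinitely many $m$. This gives \eqref{fail}. If (a) or (b) fails, the same argument applies with $\Phi_W$, since \eqref{V} is preserved when independent vectors are concatenated.
\end{proof}

We shall call $X$ \emph{good} for $\{b_n\}$ if \eqref{slln} holds for every sequence that satisfies \eqref{V} and is stochastically dominated by $X$. We call $X$ \emph{bad} for $\{b_n\}$ if some sequence of pairwise independent copies of $X$ satisfies \eqref{fail} for every $\{c_n\}$.

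A convenient sufficient condition for (a) is
\begin{equation}\label{suff}
\sum_{m=1}^\infty\Lambda(2^m)^2/b_{2^m}^2<\infty .
\end{equation}
Indeed, suppose that $\Lambda(n)\leqslant b_n$ and $\Lambda(s)>sb_n/n$. By (K1), $s<n$ and $\Lambda(s)\leqslant\sqrt{s/n}\,\Lambda(n)$. Hence $N(b_n/n)/n\leqslant\Lambda(n)^2/b_n^2$.

\subsection{SLLN for square integrable random variables}

For orthonormal systems, the series in the next statement is known to be the exact test \cite{Tandori57}. It remains exact when the variables must be pairwise independent with any prescribed nondegenerate law of finite variance.

\begin{corollary}\label{cor:2}
Let $X$ be integrable, centred and nondegenerate, and let $\{b_n\}$ satisfy \eqref{reg}. If $\sum_nb_n^{-2}\log^2n=\infty$, then $X$ is bad for $\{b_n\}$. If this series converges and $X\in\mathscr{L}_2$, then $X$ is good for $\{b_n\}$.
\end{corollary}

\begin{proof}
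By (K1), $\Lambda(s)\geqslant K(1)\sqrt s\log_4s$ for $s\geqslant1$. Hence $N(y)\geqslant cy^{-2}\log^2(1/y)$ for small $y$. Since $\log(n/b_n)\geqslant\delta\log n-C$, condition (a) implies convergence of the series.

Conversely, if $X\in\mathscr{L}_2$, then $K(s)\leqslant(s\wedge\sqrt s)(\E X^2)^{1/2}$, and so $\Lambda(2^m)\leqslant Cm2^{m/2}$. Convergence of the series then gives \eqref{suff} and (b).
\end{proof}

In particular, every such $X$ is bad for $b_n=\sqrt n\log^\beta n$ when $\beta\leqslant3/2$.

\subsection{Optimal moment conditions near $p=2$}

For $b_n=n^{1/p}$ with $1\leqslant p<2$, the moment condition of \cite{Lita22} is $\sum_n\Pp\{|X|>b_n\}<\infty$. For two families of norming constants of index $1/2$, we now find the exact weight that must be inserted in this series.

\begin{corollary}\label{cor:3}
Let $X$ be integrable, centred and nondegenerate. For $n\geqslant2$, let either
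\[
b_n=\sqrt n\,\exp\big((\log n)^\gamma\big)\ \text{ with }0<\gamma<1,\qquad\text{or}\qquad
b_n=\sqrt n\,\log^\beta n\ \text{ with }\beta>3/2,
\]
and put $\gamma=0$ in the second case. Then $X$ is good for $\{b_n\}$ if
\begin{equation}\label{moment}
\sum_{n=2}^\infty(\log n)^{3(1-\gamma)}\,\Pp\{|X|>b_n\}<\infty,
\end{equation}
and bad otherwise. In the second case, \eqref{moment} is equivalent to $\E X^2\log^{3-2\beta}(e+|X|)<\infty$.
\end{corollary}

\begin{proof}
Both sequences satisfy \eqref{reg}. The last assertion holds because, in the second case, $\sum_{n:\,b_n<x}\log^3n\asymp x^2\log^{3-2\beta}x$ for large $x$. For $m\geqslant1$, put
\[
t_m=b_{2^m}=2^{m/2}L_m,\qquad w_m=m^{1-\gamma},\qquad q_m=2^m\Pp\{|X|>t_m\}.
\]
Then \eqref{moment} means that $\sum_mw_m^3q_m<\infty$. In both cases, comparison with integrals gives
\begin{equation}\label{three}
\sum_{m\geqslant j}\frac{w_m^2}{L_m^2}\leqslant\frac{Cw_j^3}{L_j^2},\qquad
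\sum_{m\geqslant j}\frac{w_m}{L_m^{4/3}}\leqslant\frac{Cw_j^2}{L_j^{4/3}},\qquad
\sum_{j\leqslant m}L_j^{2/3}\leqslant Cw_mL_m^{2/3}.
\end{equation}
When $\gamma=0$, the first two bounds use $\beta>3/2$.

Assume \eqref{moment}. We have
\[
u_m:=\frac{2^m\E(X^2\wedge t_m^2)}{t_m^2}\leqslant\frac C{L_m^2}\Big(1+\sum_{j<m}L_j^2q_j\Big).
\]
By the first bound in \eqref{three}, $\sum_mw_m^2u_m<\infty$, which gives (b). By \eqref{em} with $W=|X|$ and $M=1$, also $\sum_mw_me_m<\infty$. By (K4), $k_m:=K(2^m)/t_m\leqslant\sqrt{u_m}+e_m$. Hence $\sum_mw_m^2k_m^2<\infty$. The definition of $\Lambda$ gives $\Lambda(2^m)/t_m\leqslant L_m^{-1}(C+\sum_{j=1}^mL_jk_j)$. By the Cauchy--Schwarz inequality and \eqref{three},
\[
\sum_m\frac{\Lambda(2^m)^2}{t_m^2}\leqslant C+C\sum_m\frac{w_m}{L_m^{4/3}}\sum_{j\leqslant m}L_j^{4/3}k_j^2\leqslant C+C\sum_jw_j^2k_j^2<\infty .
\]
Thus \eqref{suff} holds, and $X$ is good.

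Conversely, we show that (a) implies \eqref{moment}. Call an index $i$ \emph{heavy} if $q_i\geqslant i^{-5}$. The other indices contribute a finite amount to $\sum_iw_i^3q_i$. Let $H_m$ be the set of heavy $i$ with $m-w_m/2\leqslant i\leqslant m-w_m/4$, and put $Q_m=\sum_{i\in H_m}q_i$. For $i\in H_m$ we have $L_i\asymp L_m$ and $w_i\asymp w_m$.

Let $m$ be large, with $H_m\ne\emptyset$. If $s\geqslant2^{m-w_m/8}$ and $i\in H_m$, then $s\Pp\{|X|>t_i\}\geqslant2^{w_m/8}m^{-5}>1$. By (K2), $K(s)>t_i$, and therefore
\[
\frac{K(s)^2}s\geqslant\E\big(|X|\wedge K(s)\big)^2\geqslant\sum_{i\in H_m}(t_i^2-t_{i-1}^2)\,\Pp\{|X|>t_i\}\geqslant cL_m^2Q_m .
\]
If $s\geqslant2^{m-w_m/16}$, this estimate applies to at least $w_m/32$ terms of the series defining $\Lambda(s)$. So there is a constant $c_1>0$ such that
\begin{equation}\label{Lam}
\Lambda(s)^2/s\geqslant2c_1w_m^2L_m^2Q_m\qquad\text{for all }s\geqslant2^{m-w_m/16}.
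\end{equation}
Since $Q_m\geqslant m^{-5}$, the value $s=c_12^mw_m^2Q_m$ is admissible in \eqref{Lam} for large $m$. It gives $\Lambda(s)^2/s^2\geqslant2L_m^2/2^m>(t_m/2^m)^2$. Hence, for all large $m$,
\[
2^{-m}N(t_m/2^m)\geqslant c_1w_m^2Q_m .
\]
Each large heavy $i$ belongs to $H_m$ for at least $cw_i$ values of $m$. Summing over $m$, we see that (a) implies $\sum_{i\text{ heavy}}w_i^3q_i<\infty$, and so \eqref{moment}. If \eqref{moment} fails, then (a) fails, and $X$ is bad by Theorem~\ref{thr:2}.
\end{proof}

\begin{remark}
For pairwise independent variables, applying the Menshov--Rademacher theorem to $g_{b_n}(X_n)$ leads to \eqref{moment} with exponent $3-\gamma$ in place of $3(1-\gamma)$. So for $\gamma=0$ the sufficiency is within reach of that classical argument, and the new part is the necessity. For $\gamma>0$, the classical argument does not give the right condition.
\end{remark}

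\begin{remark}
When (a) fails, as it does in the negative parts of Corollaries~\ref{cor:2} and~\ref{cor:3}, the sequence in \eqref{fail} can be chosen so that any three of its terms are independent. The derivation of (a) in the proof of Theorem~\ref{thr:2} uses only the first and third terms of $\Psi_W$, and the indices $m$ with $N_Y(t/n)\leqslant1$ contribute a convergent series to the third. Hence only independent vectors and the vectors of Step~4 are needed, and Step~3 preserves independence of triples. In contrast, independence of every four terms restores Kolmogorov's inequality up to a constant \cite{Narayanan18}.
\end{remark}

\end{document}
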